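\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\cint}{\frac{1}{2\pi i}\int_\Gamma}
\newcommand{\spec}{\operatorname{spec}}

\begin{document}

\title{A Short Proof of the Error Expansion of Krylov-like Approximations to Matrix Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jia and Lv expanded the error of a Krylov-like approximation to $f(A)v$ in a series with prescribed nodes, for functions whose derivatives of all orders obey a common bound. We give a short proof of their theorem: under the Cauchy integral the series telescopes, and its remainder decays geometrically. The proof applies to every entire function, and to functions analytic on a sufficiently large neighborhood of the spectra and the nodes. Like the original proof, it takes the nodes to be bounded, and an example shows that this condition cannot simply be dropped. The same remainder formula gives the bounds of Jia and Lv for the Arnoldi approximation to $e^{-\tau A}v$ with general $A$. It also gives their Hermitian bounds when the spectral interval $[a,b]$ has $a\le0$. For $a>0$ those bounds can fail, and we prove replacements valid for every $a$.
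\end{abstract}

\section{Introduction}

The product $f(A)v$ of a function of a large matrix $A\in\mathbb{C}^{N\times N}$ with a vector $v$ is needed, for example, in the time integration of differential equations, where $f$ is an exponential or a trigonometric function. A Krylov subspace method approximates it by evaluating $f$ at a much smaller matrix. To decide when to stop, one wants to express the error through quantities that the method has at hand.

For the Arnoldi approximation to $e^Av$, Saad \cite[Theorem 5.1]{Saad} wrote the error as an infinite series and proposed its first term as an estimate. Auxiliary interpolation nodes were used for error estimation in \cite{AEEG}; see also \cite{PS}. The main theorem of Jia and Lv \cite[Theorem 3.1]{JL} extends Saad's series to general nodes, to the Krylov-like decompositions of \cite{EEG}, and to functions with uniformly bounded derivatives. Their proof follows Saad in deriving a recurrence between the Krylov errors for a sequence of auxiliary functions $\phi_k$. To show that the remainder vanishes, it estimates the matrix functions $\phi_k(A)$ and their projected counterparts. This takes a bound for complex divided differences, a bound for functions of nonnormal matrices in terms of the Schur form, and finally Stirling's inequality. The latest proof of this kind known to us, given by Xue, Yue and Gu \cite[Theorem 3.1]{XYG} for bilinear forms, admits some functions with singularities and avoids Stirling's inequality. It keeps the recurrence, and it estimates the $\phi_k$ and their derivatives by the Hermite--Genocchi formula.

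A separate line of work writes the Krylov error as a contour integral of the errors for shifted linear systems; see \cite{HL}, \cite[Theorem 3.4]{FGS} and \cite[Section 2]{CGMM}. Jia and Lv themselves use this representation in \cite[Section 5]{JL} to discuss a residual-type estimate, though not to prove the expansion.

In this paper we combine that representation with the classical treatment of Newton interpolation by Hermite's integral formula; see, e.g., \cite[Chapters 3 and 4]{Davis}. Neither ingredient is new, and we derive both in the few lines they require. Our point is that together they prove the whole theorem. The truncation index enters the remainder only through a product of linear factors, so convergence follows from $\norm{XY}\le\norm{X}\norm{Y}$. The Krylov errors for the $\phi_k$ never appear, and no estimate of a divided difference, no Schur form and no Stirling inequality is needed.

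Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} proves the expansion for bounded nodes. Section~\ref{sec:4}, which is not needed for that proof, applies the remainder formula to the exponential and to the bounds in \cite[Section 4]{JL}. Section~\ref{sec:5} concludes.

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\spec(A)$ for the spectrum, and $e_j$ for the $j$th coordinate vector. A function is analytic on a closed set if it is analytic on an open neighborhood of it. Contours are simple, closed and positively oriented.

\section{Matrix functions and their Krylov-like approximations}\label{sec:2}

\subsection{Cauchy integrals}

Let a contour $\Gamma$ enclose the spectrum of a matrix $M$, and let $h$ be continuous on $\Gamma$. We may substitute $M$ for $z$ in a Cauchy integral:
\begin{equation}\label{cauchy}
g(z)=\cint\frac{h(\zeta)}{\zeta-z}\,d\zeta\ \text{ inside }\Gamma
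\quad\Longrightarrow\quad
g(M)=\cint h(\zeta)(\zeta I-M)^{-1}d\zeta .
\end{equation}
Indeed, by definition $g(M)$ depends linearly on finitely many values and derivatives of $g$ on $\spec(M)$ \cite[Chapter 1]{Higham}, and these can be taken under the integral sign.

\subsection{The Krylov-like approximation}

Let $W\in\mathbb{C}^{N\times n}$, $K\in\mathbb{C}^{n\times n}$, $w\in\mathbb{C}^N$ and $u,\hat b\in\mathbb{C}^n$ satisfy
\begin{equation}\label{dec}
AW=WK+wu^T,\qquad W\hat b=v .
\end{equation}
The approximation to $f(A)v$ is $Wf(K)\hat b$, and its error is
\[
E(f)=f(A)v-Wf(K)\hat b .
\]
In a Krylov-like decomposition \cite{EEG} the columns of $W$ also span a Krylov subspace, but we shall use only (\ref{dec}). Our $W,K,u$ are the $W_{m+l},K_{m+l},k_{m+l}$ of \cite{JL}.

In particular, $m$ steps of the Arnoldi process without breakdown give
\begin{equation}\label{arn}
W=V_m,\quad K=H_m,\quad w=v_{m+1},\quad u=h_{m+1,m}e_m,\quad \hat b=\beta e_1 .
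\end{equation}
Here $\beta=\norm{v}$, the matrix $[V_m,v_{m+1}]$ has orthonormal columns, $H_m=V_m^*AV_m$ is upper Hessenberg, and all $h_{j+1,j}$ are positive.

\section{The expansion of $E(f)$}\label{sec:3}

Given nodes $z_0,z_1,\ldots$, put $\phi_0=f$, $q_0=1$ and
\begin{equation}\label{phi}
\phi_{k+1}(z)=\frac{\phi_k(z)-\phi_k(z_k)}{z-z_k},\qquad
q_{k+1}(z)=(z-z_k)q_k(z),
\end{equation}
with removable singularities filled in. The coefficients of the expansion are
\[
c_k=u^T\phi_k(K)\hat b,\qquad k\ge0 .
\]

\begin{theorem}\label{main}
Assume {\rm(\ref{dec})}. Let $f$ be analytic on a closed convex set $\Omega$ that contains $\spec(A)$, $\spec(K)$ and a bounded sequence of nodes $z_k$. Put $d=\sup_k\norm{A-z_kI}$ and $\Omega_\delta=\{z:\operatorname{dist}(z,\Omega)\le\delta\}$.
\begin{enumerate}
\item[\rm(i)] If $f$ extends analytically to $\Omega_\delta$ for some $\delta>d$, then
\begin{equation}\label{series}
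E(f)=\sum_{k=1}^{\infty}c_k\,q_{k-1}(A)w .
\end{equation}
In particular, {\rm(\ref{series})} holds if $f$ is entire, or if there is a constant $C$ with $\abs{f^{(k)}}\le C$ on $\Omega$ for all $k\ge0$.
\item[\rm(ii)] If $z_0,\ldots,z_{N-1}$ are the eigenvalues of $A$ with their multiplicities, then, with no further condition on $f$,
\[
E(f)=\sum_{k=1}^{N}c_k\,q_{k-1}(A)w .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
After intersecting $\Omega$ with a large disc, we may assume that it is compact. Let $\Gamma$ be the boundary of the convex set $\Omega_\delta$, where in case (ii) $\delta>0$ is taken so small that $f$ is analytic on $\Omega_\delta$. Put $\rho(\zeta)=u^T(\zeta I-K)^{-1}\hat b$.

The difference quotient at $z_k$ in (\ref{phi}) simply divides the function $z\mapsto1/(\zeta-z)$ by $\zeta-z_k$. Applying it repeatedly to Cauchy's formula for $f$, and then using (\ref{cauchy}), we obtain
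\begin{equation}\label{coef}
\phi_k(z)=\cint\frac{f(\zeta)}{q_k(\zeta)}\,\frac{d\zeta}{\zeta-z},
\qquad
c_k=\cint\frac{f(\zeta)\rho(\zeta)}{q_k(\zeta)}\,d\zeta .
\end{equation}
Now define
\begin{equation}\label{rem}
r_j=\cint f(\zeta)\rho(\zeta)\,\frac{q_j(A)}{q_j(\zeta)}\,(\zeta I-A)^{-1}w\,d\zeta,
\qquad j\ge0 .
\end{equation}
By (\ref{dec}) we have $(\zeta I-A)W(\zeta I-K)^{-1}\hat b=v-\rho(\zeta)w$, that is,
\[
\rho(\zeta)(\zeta I-A)^{-1}w=(\zeta I-A)^{-1}v-W(\zeta I-K)^{-1}\hat b .
\]
Hence $r_0=E(f)$. Moreover,
\[
\frac{q_{k-1}(A)}{q_{k-1}(\zeta)}-\frac{q_k(A)}{q_k(\zeta)}
=\frac{q_{k-1}(A)}{q_k(\zeta)}\,(\zeta I-A),
\]
so $r_{k-1}-r_k=c_k\,q_{k-1}(A)w$ by (\ref{coef}). Summing over $k$ gives
\begin{equation}\label{partial}
E(f)=\sum_{k=1}^{j}c_k\,q_{k-1}(A)w+r_j .
\end{equation}
In case (i), $\norm{q_j(A)}/\abs{q_j(\zeta)}\le(d/\delta)^j$ on $\Gamma$, and nothing else in (\ref{rem}) depends on $j$, so $r_j\to0$. In case (ii), $q_N(A)=0$ by the Cayley--Hamilton theorem, so $r_N=0$.

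Finally, if $\abs{f^{(k)}(z_0)}\le C$ for all $k$, the Taylor series of $f$ at $z_0$ defines an entire function. It agrees with $f$ near the connected set $\Omega$ by the identity theorem, so (i) applies.
\end{proof}

Take $f(z)=e^{-\tau z}$ and all $z_k=0$. Then $\phi_k(z)=(-\tau)^k\varphi_k(-\tau z)$ with $\varphi_k(x)=\sum_{p\ge0}x^p/(p+k)!$, and we recover \cite[Corollary 3.1]{JL}. The case $\tau=-1$ is Saad's series.

\begin{cor}
For the Arnoldi decomposition {\rm(\ref{arn})} and any scalar $\tau$,
\[
e^{-\tau A}v-\beta V_me^{-\tau H_m}e_1
=-\tau\beta h_{m+1,m}\sum_{k=1}^{\infty}
\bigl(e_m^T\varphi_k(-\tau H_m)e_1\bigr)(-\tau A)^{k-1}v_{m+1}.
\]
\end{cor}

\begin{rem}
In \cite[Theorem 3.1]{JL}, the set $\Omega$ contains the fields of values of $A$ and $K$, equal nodes are adjacent, and $\abs{f^{(k)}}\le C$ on $\Omega$. Theorem~\ref{main} needs only the spectra, allows the nodes in any order, and contains the derivative bound as a special case. For compact $\Omega$ we have $d\le\norm{A}+\max_\Omega\abs{z}$, so part (i) also covers the functions admitted in \cite[Theorem 3.1(ii)]{XYG}, whose singularities are farther than this from $\Omega$.
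\end{rem}

\begin{rem}
The nodes are automatically bounded when $\Omega$ is compact. The statement in \cite{JL} calls $\Omega$ only closed and convex, but its proof uses a constant $C_2$ with $\norm{A}+\abs{z_k}\le C_2$ for all $k$, which is exactly our assumption. Some such assumption is necessary. Take one Arnoldi step with
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad v=e_1,\quad f=\sin,\quad
\Omega=\mathbb{R},\quad z_k=(k+1)\pi .
\]
Then $K=0$ and $\phi_k(z)=\sin z/q_k(z)$. Thus every $c_k$ vanishes, whereas $E(f)=(\sin1)e_2\ne0$.

Under the derivative bound, boundedness can nevertheless be relaxed to $z_k=o(k)$. The Taylor series gives $f(\zeta)=O(e^{\abs{\zeta}})$, and for large $j$ the derivation of (\ref{partial}) is valid with $\Gamma$ the circle $\abs{\zeta}=j$. With $d_j=\norm{A}+\max_{k<j}\abs{z_k}=o(j)$, formula (\ref{rem}) gives $\norm{r_j}=O\bigl(e^j(d_j/(j-d_j))^j\bigr)\to0$. The example shows that $o(k)$ cannot be replaced by $O(k)$.
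\end{rem}

\section{Upper bounds for the error in approximating $e^{-\tau A}v$}\label{sec:4}

We now use the Arnoldi decomposition (\ref{arn}), fix $\tau>0$ and bounded nodes, and write $c_j(t)$ and $r_j(t)$ for the quantities belonging to $f(z)=e^{-tz}$. By (\ref{partial}), $r_0(t)$ is the error, and $r_1(t)=r_0(t)-c_1(t)v_{m+1}$ is what remains after the first term of the series. Explicitly,
\[
c_0(t)=\beta h_{m+1,m}\,e_m^Te^{-tH_m}e_1,\qquad
c_1(t)=-t\beta h_{m+1,m}\,e_m^T\psi_t(-tH_m)e_1,
\]
where $\psi_t(x)=(e^x-e^{-tz_0})/(x+tz_0)$. The matrix $\psi_t(-tH_m)$ is the one denoted by $\phi_1(-tH_m)$ in the proofs of \cite[Section 4.2]{JL}.

\subsection{A bound for general $A$}

Let $\mu$ be the largest eigenvalue of $-(A+A^*)/2$. Differentiating $\norm{e^{-sA}x}^2$ gives the standard estimate $\norm{e^{-sA}}\le e^{s\mu}$ for $s\ge0$. The integral formula below is well known for $j=0$ \cite{DGK,BGH}. For $j=1$ it is derived in \cite{JL} from an augmented Hessenberg matrix. Formula (\ref{rem}) treats all $j$ at once.

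\begin{theorem}\label{general}
In the setting of this section, for every $j\ge0$,
\begin{equation}\label{duhamel}
r_j(\tau)=-\int_0^\tau c_j(t)\,e^{-(\tau-t)A}q_j(A)v_{m+1}\,dt ,
\end{equation}
and consequently
\[
\norm{r_j(\tau)}\le\kappa_j\max_{0\le t\le\tau}\abs{c_j(t)},
\qquad \kappa_j=\norm{q_j(A)v_{m+1}}\int_0^\tau e^{s\mu}ds .
\]
\end{theorem}

\begin{proof}
Applying $\frac{d}{dt}+A$ to (\ref{rem}) multiplies the integrand by $A-\zeta I$, which cancels the resolvent. By (\ref{coef}), therefore, $r_j'+Ar_j=-c_j\,q_j(A)v_{m+1}$. At $t=0$ we have $f=1$, so $E(f)=0$ and $c_k(0)=0$ for $k\ge1$, and (\ref{partial}) gives $r_j(0)=0$. Variation of constants proves (\ref{duhamel}), and the bound follows on taking norms.
\end{proof}

The case $j=0$ is \cite[Theorem 4.1]{JL}. The case $j=1$ and the triangle inequality give
\[
\norm{r_0(\tau)}\le(1+\kappa_1)\max_{0\le t\le\tau}\abs{c_1(t)} .
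\]
Since $\kappa_1$ is the constant $\gamma_2$ of \cite{JL}, both inequalities of \cite[Theorem 4.3]{JL} follow on bounding the factor $t$ in $c_1(t)$ by $\tau$.

\subsection{Bounds for Hermitian $A$}

For Hermitian $A$ the maximum over $t$ can be removed, because $c_0(t)$ does not change sign. That fact is used for error bounds in \cite[Proposition 6]{JAK}. We obtain it from a familiar alternating-sign similarity; cf.\ \cite{Frommer}.

\begin{theorem}\label{herm}
Suppose in addition that $A$ is Hermitian with smallest eigenvalue $\lambda$, that $\spec(A)\subseteq[a,b]$, and that $z_0$ is real. Then
\begin{align*}
\norm{r_0(\tau)}&\le\abs{c_0(\tau)}\int_0^\tau e^{s(b-\lambda)}ds,\\
\norm{r_1(\tau)}&\le\abs{c_1(\tau)}\,\norm{(A-z_0I)v_{m+1}}\int_0^\tau e^{s(z_0-\lambda)}ds .
\end{align*}
\end{theorem}

\begin{proof}
The matrix $H_m$ is real, symmetric and tridiagonal, with positive subdiagonal and with diagonal entries at most $b$. So $M=D(bI-H_m)D$, where $D=\operatorname{diag}(1,-1,1,\ldots)$, has nonnegative entries. By the exponential series,
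\[
(-1)^{m-1}e^{tb}c_0(t)=\beta h_{m+1,m}\,e_m^Te^{tM}e_1
\]
is nonnegative and nondecreasing for $t\ge0$. Next, (\ref{coef}) gives $(e^{tz_0}c_1(t))'=-e^{tz_0}c_0(t)$. As $c_1(0)=0$ and $c_0$ has constant sign, $e^{tz_0}\abs{c_1(t)}$ is nondecreasing too. Thus, for $0\le t\le\tau$,
\[
\abs{c_0(t)}\le e^{(\tau-t)b}\abs{c_0(\tau)},\qquad
\abs{c_1(t)}\le e^{(\tau-t)z_0}\abs{c_1(\tau)} .
\]
Insert these inequalities in (\ref{duhamel}) and use $\mu=-\lambda$.
\end{proof}

\begin{rem}
Theorems 4.2 and 4.4 of \cite{JL} assert these bounds for $z_0\in[a,b]$, with both integrals replaced by
\[
\tau\gamma_1=e^{\tau(b-a)}\int_0^\tau e^{-s\lambda}ds ,
\]
together with the bound that then follows from $\norm{r_0}\le\abs{c_1}+\norm{r_1}$. If $a\le0$, then $sz_0\le sb\le\tau(b-a)$ for $0\le s\le\tau$, so Theorem~\ref{herm} implies all of them.

For $a>0$ they can fail. Take
\[
A=\begin{pmatrix}\sigma&1\\1&\sigma\end{pmatrix},\quad v=e_1,\quad m=\tau=1,\quad
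z_0=\sigma,\quad [a,b]=[\sigma-1,\sigma+1].
\]
Then $c_0(1)=-c_1(1)=e^{-\sigma}$ and $\norm{(A-z_0I)v_2}=1$. The vectors
\[
e^{\sigma}r_0(1)=(\cosh1-1,\,-\sinh1)^T,\qquad
e^{\sigma}r_1(1)=(\cosh1-1,\,1-\sinh1)^T
\]
are nonzero and independent of $\sigma$, but $\gamma_1\to0$ as $\sigma\to\infty$. The proofs in \cite{JL} use $e^{-ta}\le e^{-\tau a}$ for $0\le t\le\tau$, which requires $a\le0$.
\end{rem}

\section{Conclusion}\label{sec:5}

For bounded nodes, the expansion of Jia and Lv follows from the single formula (\ref{rem}). Its value at $j=0$ is the error, and its successive differences are the terms of the series. It tends to zero when $f$ is analytic on a large enough region, and it vanishes at $j=N$ when the first $N$ nodes are the eigenvalues of $A$. For the Arnoldi approximation to the exponential, one differentiation of the same formula leads to the a posteriori bounds of Section~\ref{sec:4}. We do not claim that the first term dominates the error for a general function $f$.

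\end{document}
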